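# Matching Gaussian Compressed Sensing for Every Prior with Nearly Logarithmic Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct explicit measurement matrices that use very little randomness and perform as well as Gaussian matrices for *every* prior. At any fixed sampling ratio $m/n$ and signal-to-noise ratio, our matrix has at most $(1+\varepsilon)m$ rows and is generated from $O(\log n\log\log n)$ random bits. Posterior sampling then attains the mean squared error of $m$ Gaussian measurements, up to $\varepsilon$ times the noise variance. To match the mutual information, $O(\log n)$ bits suffice, so one explicit list of polynomially many matrices serves all priors. For unbounded priors, we obtain the covering number guarantee of Jalal, Karmalkar, Dimakis and Price from $\log n\,(\log\log n)^{O(1)}$ bits whenever $m\ge n/\mathrm{polylog}\,n$. We show that this guarantee requires $\log_2 n-O(1)$ bits.

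## 1 Introduction

Compressed sensing estimates a signal $x^*\in\mathbb R^n$ from observations
$$y=Ax^*+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I),$$
where $A$ has fewer than $n$ rows. The benchmark for $A$ is an $m\times n$ matrix of independent $\mathcal N(0,1)$ entries.

Jalal et al. (2021a) showed that this benchmark is nearly optimal for every signal distribution $R$. (Their model is ours divided by $\sqrt m$.) If $e^k$ balls of radius $\eta$ cover most of $R$, then $O(k)$ Gaussian measurements let a posterior sample land within $O(\eta+\sigma)$ of $x^*$. No other matrix can save more than a logarithmic factor.

A Gaussian matrix is far from explicit, and replacing it is an old problem. Even for i.i.d. signals, Wu and Verdú (2012) single out deterministic matrices with the optimal thresholds as an open challenge. For arbitrary priors one matrix cannot suffice, because the prior may live in its kernel. The most one can ask for is a short explicit list of matrices, most of which work for any given prior. How short can this list be?

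The usual analysis cannot give a short list. It takes a union bound over $e^k$ balls, so it needs each fixed vector to be preserved except with probability $e^{-k}$. A matrix generated from $b$ bits annihilates some fixed vector with probability at least $2^{-b}$. This route therefore needs $\Omega(k)$ bits, which is $\Omega(n)$ when $k$ is proportional to $n$.

There is also the question of what is lost. Covering numbers determine the number of measurements only up to constant factors. Can a nearly deterministic matrix match the *actual* error of a Gaussian matrix, whatever that error is for the prior at hand?

### 1.1 Contributions

Our main theorem says that it can, with a nearly logarithmic seed.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ and $r\ge1$ there is a constant $C$ with the following property. For all $C\le m\le n$ there is an explicit random matrix $A$ with at most $(1+\varepsilon)m$ rows and $\mathbb E A^\top A\preceq(1+\varepsilon)mI$, generated from at most*
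$$C\log n\cdot\min\{\log^2(2n/m)\log\log n,\ \log n\}$$
*random bits, such that for every $\sigma>0$ and every prior $R$ supported in $\{\|x\|\le r\sigma\}$,*
$$\mathbb E\|x^*-\hat x\|^2\le\mathbb E\|x^*-\hat x_G\|^2+\varepsilon\sigma^2 .$$
*Here $\hat x$ is a posterior sample given $(A,y)$, and $\hat x_G$ is a posterior sample given $m$ Gaussian measurements.*

For $m=\Omega(n)$ the seed has $O(\log n\log\log n)$ bits. The matrix does not depend on $R$, while $R$ may depend on the entire construction. The bound on $\mathbb EA^\top A$ means that no extra measurement power is used beyond the factor $1+\varepsilon$. The product $Ax$ takes $O(n\log n)$ operations.

**Contribution 1: Resampling designs.** We replace the union bound by a combinatorial property of the set of measurements. Roughly, an *unmeasured* row can be exchanged into the set while the other rows are kept. We construct such sets by intersecting an error-correcting code of logarithmic length with a random halfspace.

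**Contribution 2: Information from any measurement ensemble.** Our comparison with independent sampling does not use linearity. It covers Fourier samples, one-bit measurements and phaseless measurements alike.

**Theorem 1.2.** *For every $\varepsilon>0$ and $m\le N$ there is an explicit random list of at most $m$ elements of $[N]$, generated from $O_\varepsilon(\log N\log^3(2N/m))$ bits, with the following property. Take any signal $X$ and any $N$ memoryless channels $X\to Y_u$, and put $B^2=\frac1N\sum_uI(X;Y_u)^2$. The information about $X$ in the listed channels is within $\varepsilon mB$ of that in $m$ independently and uniformly chosen channels.*

*Moreover, for fixed $\varepsilon$, $r$ and $m/n$ there is an explicit matrix $A$ with at most $m$ rows, generated from $O(\log n)$ bits, such that $I(x^*;y\mid A)$ is within $\varepsilon m$ of its Gaussian value for every prior supported in $\{\|x\|\le r\sigma\}$.*

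**Contribution 3: Unbounded priors.** With no bound on the signal-to-noise ratio, we recover the covering number guarantee.

**Theorem 1.3.** *There is a universal constant $C$ with the following property. For $m\le n$ and $\delta\in[1/n,1/4]$ there is an explicit random matrix with at most $m$ rows and $\mathbb EA^\top A\preceq mI$, generated from*
$$O\Big(\log\tfrac1\delta\cdot\log n\log\log n\cdot\big(\log\tfrac nm+(\log\log n)^2\big)^2\Big)$$
*bits. For all $\eta,\sigma\ge0$ and every prior $R$ with $m\ge C(\log\mathrm{Cov}_{\eta,\delta}(R)+\log\frac1\delta)$, posterior sampling satisfies $\|x^*-\hat x\|\le C(\eta+\sigma)$ with probability at least $1-4\delta$.*

**Contribution 4: Seed length lower bound.** The guarantee of Theorem 1.3 requires $\log_2n-O(1)$ bits (Theorem 4.1). For constant $\delta<1/8$ and $n/\mathrm{polylog}\,n\le m<n$, this determines the necessary randomness up to a factor of $(\log\log n)^5$.

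### 1.2 Related Work

Jalal et al. (2021a) introduced approximate covering numbers for this problem, extending the set-based guarantees of Bora et al. (2017). Adcock and Huang (2025) treat general matrix distributions. Their bounds multiply the covering number by a concentration probability, so they meet the $\Omega(k)$ barrier above. For product priors, the exact Gaussian error is known asymptotically (Reeves and Pfister, 2019; Barbier et al., 2019). We compare errors directly and need no formula for them.

For sparse signals, explicit restricted isometries need polynomially more rows than random ones (Bourgain et al., 2011; Kümmerle and Mixon, 2026). Derandomized restricted isometries (Bandeira et al., 2016) use seeds longer than the sparsity. Derandomized Johnson–Lindenstrauss maps (Kane et al., 2011) use $\Omega(k)$ bits for $e^k$ points. Monajemi et al. (2013) observed that some deterministic matrices have Gaussian phase transitions on random sparse signals. Dudeja et al. (2024) proved universality of regularized least squares for nearly deterministic matrices with $n$ random column signs.

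The closest ideas come from lossless condensers (Ta-Shma et al., 2007; Guruswami et al., 2009). These compress any discrete source using a short seed, and Cheraghchi (2009) builds small capacity-achieving code ensembles from them. They act over finite fields and need exact outputs.

Our exchange property abstracts the reconstruction argument of Ta-Shma et al. Our fallback for large $n/m$ (Lemma 3.3) is their use of the Nisan–Wigderson (1994) generator, with the weak designs of Raz et al. (2002). Our main construction (Lemma 3.2) shifts a point along one of many nearly orthogonal directions. That device comes from the Ruzsa–Szemerédi graphs of Fischer et al. (2002). We also use the weighted majority algorithm of Littlestone and Warmuth (1994) and the flattening step of Ailon and Chazelle (2009).

## 2 Background and Notation

Logarithms are natural unless a base is shown, and $n,N\ge16$. The number $\mathrm{Cov}_{\eta,\delta}(R)$ is the least number of Euclidean balls of radius $\eta$ whose union has mass at least $1-\delta$. A random object is *explicit* if it can be computed from its seed in polynomial time, for fixed accuracy parameters. A *dictionary* is a list $a_1,\dots,a_N\in\mathbb R^n$ with $\mathbb E_u\langle a_u,v\rangle^2=\|v\|^2$ for all $v$.

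Fix a signal $X$ and $N$ channels. A *slot over $u$* is a pair $\omega=(j,u)$, standing for the $j$th use of channel $u$. Its observation is $Y_\omega$, and observations are independent given $X$. Slots are ordered lexicographically, and $F_{<\omega}$ is the part of a set $F$ preceding $\omega$.

An *experiment* is a random finite set of slots, independent of $X$. It has *load $M$* if, for every $u$, its expected number of slots over $u$ is at most $M/N$. We write $Z+Z'$ for two experiments run independently with fresh observations, and $Z^t$ for $t$ independent runs. Let $\mathsf U$ be one use of a uniformly random channel. Define
$$I(Z)=I(X;Y_Z\mid Z),\qquad I(Z'\mid Z)=I(Z+Z')-I(Z),\qquad h(Z)=I(\mathsf U\mid Z).$$
The experiment $Z$ that we condition on may also use other channels. We take $B$ as in Theorem 1.2 and assume it is finite.

If $Y,Y',Y''$ are independent given $X$, then $I(X;Y\mid Y',Y'')=I(X;Y\mid Y')-I(Y'';Y\mid Y')$. So extra observations can only reduce the information in a fresh one. With the chain rule this gives, for any $Z'$ of load $M$,
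$$I(Z'\mid Z)\le Mh(Z)\le MB,\qquad I(\mathsf U^M\mid Z)\ge Mh(Z+\mathsf U^M).\tag{1}$$

## 3 Upper Bound

### 3.1 Binary Case

We first explain the idea without noise. Let $X\in\{0,1\}^N$ have entropy $k$, and let a measurement reveal one coordinate. We want a set $S$ of $O(k)$ coordinates from which a typical coordinate can be predicted.

For *any* set $F$ of $M$ coordinates, the chain rule gives
$$\sum_{u\in F}H(X_u\mid X_{F_{<u}})\le k.$$
When $M\gg k$, most coordinates of $F$ are thus predictable from the others. The difficulty lies with coordinates outside $F$. Suppose that for a uniformly random $u$ we can find a set $F^*$ in which $u$ is a typical member, and whose other members were all measured. Then $X_u$ is predictable too. The following definition captures this.

**Definition 3.1.** Let $0<\beta\le1/100$. An *$(M,\beta)$-resampling design* consists of a random state $w$, slot sets $F(w)\subseteq S(w)$, and a randomized *swap*. The set $S$ is determined by a function of $w$, the *seed*, which is a uniform bit string. Given $w$ and $u\in[N]$, the swap either fails or returns a set $F^*$ and a slot $\omega^*\in F^*$ over $u$ with $F^*_{<\omega^*}\subseteq S(w)$. We require:

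1. $F$ has load $M$, $S$ has load $(1+\beta)M$, and always $|S|\le M/\beta^2$.
2. If $u$ is uniform and independent of $w$, the swap fails with probability at most $\beta$, and every function $f\ge0$ satisfies
$$\mathbb E[f(F^*,\omega^*);\ \text{success}]\le\frac1M\,\mathbb E\sum_{\omega\in F}f(F,\omega).\tag{2}$$

In the binary example, take $f(F,\omega)=H(Y_\omega\mid Y_{F_{<\omega}})$. Then (2) gives $H(X_u\mid X_S,S,u)\le k/M+\beta$, with no union bound.

### 3.2 Designs with short seeds

Give each $v\in[N]$ a unit vector $c_v\in\mathbb R^d$, with distinct vectors nearly orthogonal. Logarithmic $d$ suffices. For a Gaussian $w$, let $F$ contain the $v$ for which $\langle w,c_v\rangle$ exceeds a threshold. Let $S$ use a slightly lower threshold.

To swap in $u$, push $w$ along $c_u$ until $u$ crosses the threshold. All other inner products barely move, so every other member of the new set was already in $S$. The gap between the thresholds also lets us round $w$.

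**Lemma 3.2.** *For $1\le M\le N/10$ there is an explicit $(M,\beta)$-resampling design with seed length $O_\beta(\log N\log^2(N/M)\log\log N)$. There is also an explicit set $\tilde S(w)$, determined by only $O_\beta(\log N\log^3(N/M))$ uniform bits, whose symmetric difference with $S(w)$ has load $4\beta M$.*

When $N/M$ is very large, a classical construction is shorter.

**Lemma 3.3.** *If $M\le N$ are powers of two, there is an explicit $(M,\beta)$-resampling design with seed length $O(\beta^{-1}\log^2N)$.*

All proofs for this section are in Appendix A.

### 3.3 Going beyond the binary case

**Matching the information.** By (2), one run of $S$ gains at least about $Mh$, where $h$ is evaluated *after* the run. By (1), it gains at most about $Mh$ with $h$ evaluated *before* the run. Independent sampling obeys the same two bounds. These bounds can be far apart, but over many runs they force the totals to agree.

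**Lemma 3.4.** *For every $(M,\beta)$-resampling design, every experiment $Z$ and every $t\ge1$,*
$$I(S\mid Z)\ge Mh(Z+S)-\sqrt\beta MB,\tag{3}$$
$$\big|I(S^t\mid Z)-I(\mathsf U^{tM}\mid Z)\big|\le2tMB\big(\sqrt\beta+t^{-1/2}\big).\tag{4}$$

A constant number of runs therefore suffices.

**Matching Gaussian rows.** To keep $N/M$ bounded, we need a dictionary of size $O(n)$ that imitates Gaussian rows. Pad signals with zeros so that $n$ is a power of four. Let $H$ be the $\pm1$ Hadamard matrix. Let $D$ be a diagonal matrix of 4-wise independent signs, which costs $O(\log n)$ bits.

Take an explicit $q$-regular multigraph on $[n]$ whose nontrivial normalized eigenvalues have modulus at most $\gamma_q$. Powers of the Margulis graph give $\gamma_q\to0$ as $q=8^j\to\infty$, uniformly in $n$ (Hoory et al., 2006, Section 8). For each vertex, with neighbors $i_1,\dots,i_q$, and each $s\in\{\pm1\}^q$, include the row
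$$a=\frac1{\sqrt q}\sum_{l=1}^qs_l\,(HD)_{i_l}.\tag{5}$$
For every $D$ this is a dictionary of size $N=2^qn$.

Let $\mathsf U_\lambda$ observe $\sqrt\lambda\langle a,x^*\rangle+\mathcal N(0,1)$ for a uniform row $a$ of this dictionary. Let $\mathsf G_\lambda$ do the same with a Gaussian row. All information quantities are now conditioned on $D$.

**Lemma 3.5.** *For every $r,\kappa>0$ there is a $q$, independent of $n$, such that*
$$|I(\mathsf U_\lambda\mid Z)-I(\mathsf G_\lambda\mid Z)|\le\kappa$$
*for every prior supported in $\{\|x\|\le r\}$, every $\lambda\le1$, and every experiment $Z$, which may depend on $D$.*

**From information to error.** Equal information does not imply equal error, since one unresolved bit may separate two distant signals. However, a weak measurement in a fresh direction carries information proportional to the remaining squared error. We add a small fraction of extra runs of $S$, and weaken them in the analysis only. By (3) they detect any remaining error. By (4) they gain no more than they would in the Gaussian model. This proves Theorem 1.1.

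**Unbounded priors.** For Theorem 1.3, we replace the chain rule by a mistake bound. An online learner over $e^k$ candidate signals makes few mistakes along $F$. By (2), it also predicts most unmeasured rows. This gives a guarantee for each individual signal.

**Theorem 3.6.** *The matrix of Theorem 1.3 has the following property, for a universal constant $C'$. Let $\eta,\sigma\ge0$, and let $T\subset\mathbb R^n$ be finite with $m\ge C'(\log|T|+\log\frac1\delta)$. There is a randomized decoder that, given the seed and $y$, recovers each $x^*$ within distance $\eta$ of $T$ to error $C'(\eta+\sigma)$, with probability at least $1-\delta$.*

This decoder tolerates model mismatch. Suppose the Wasserstein distance satisfies $\mathcal W_p(R,P)\le\sigma\delta^{1/p}$. By Markov's inequality, an $(\eta,\delta)$-cover of $P$ is then an $(\eta+\sigma,2\delta)$-cover of $R$, so knowing $P$ is enough. We do not claim this robustness for plain posterior sampling from $P$.

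## 4 Lower Bound

We now show that a logarithmic seed is necessary, even for finitely supported priors and no noise.

**Theorem 4.1.** *Let $A$ have at most $m<n$ rows and be generated from $b$ bits. Let $k$ be an integer with $2^b\le kn/(2m)$. For every $E>0$ there is a prior on at most $2^k$ points under which every decoder has error greater than $E$ with probability at least $1/2$.*

For constant $\delta<1/8$ and large $m$, Theorem 1.3 handles all priors on $2^k$ points for some $k=\Omega(m)$. Any matrix with that guarantee must therefore have $b\ge\log_2n-O(1)$. The proof is in Appendix B.

## 5 Conclusion

At a fixed sampling ratio and signal-to-noise ratio, an explicit list of $n^{O(\log\log n)}$ matrices attains the Gaussian error for every prior. A polynomial list attains the Gaussian mutual information.

We do not know whether a polynomial list can attain the error as well. Our lower bound uses priors of large radius, so it applies to Theorem 1.3 and not to Theorem 1.1. It is also open whether a nearly logarithmic seed suffices when $m=n^{1-\Omega(1)}$. The constants in Theorem 1.1 come partly from a compactness argument, and we make no claim about the running time of decoding.

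## A Upper Bound Proofs

### A.1 Proof of Lemma 3.2

We use one slot over each $v$ and identify it with $v$.

**Parameters.** Let $\Phi$ be the Gaussian distribution function and $\bar\Phi=1-\Phi$. Define $\tau$ by $\bar\Phi(\tau)=M/N$, so that $1\le\tau\le\sqrt{2\log(N/M)}$. Put
$$\Delta=\frac\beta{20\tau},\qquad b=\log\frac{20}\beta,\qquad\alpha=\frac\Delta{\tau+2b}.$$
For $z\ge0$, the hazard rate $-(\log\bar\Phi)'(z)$ lies between $z$ and $z+1$. Hence
$$\bar\Phi(\tau-4\Delta)\le(1+\beta)\tfrac MN,\qquad\bar\Phi(\tau-\Delta)-\bar\Phi(\tau+\Delta)\le\beta\tfrac MN,\qquad\bar\Phi(\tau+b)\le\tfrac\beta{20}\tfrac MN.\tag{6}$$

Choose $c_1,\dots,c_N\in\{\pm d^{-1/2}\}^d$ with $|\langle c_u,c_v\rangle|\le\alpha$ for $u\ne v$, where $\alpha^{-2}\le d=O(\alpha^{-2}\log N)$. They exist by Hoeffding's inequality, and the method of conditional expectations finds them in time $\mathrm{poly}(N,d)$.

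**The sets.** Let $w\sim\mathcal N(0,I_d)$ and $g_v=\langle w,c_v\rangle$. The seed consists of the first $p$ binary digits of each $\Phi(w_l)$. It is uniform and determines a box containing $w$. Call the seed *fine* if all sides of the box have length at most $\Delta/\sqrt d$.

Put $L=\sqrt{2\log(40d/\beta)}$. The Gaussian density is at least $(\beta/d)^{O(1)}$ on $[-L-2,L+2]$, and $\Delta\ge d^{-1/2}$. So for some $p=O(\log(d/\beta))$, the seed is fine whenever $\|w\|_\infty\le L+1$. The seed length $dp$ is as claimed.

For a fine seed, let $\tilde w$ be the center of the box and let $S_0=\{v:\langle\tilde w,c_v\rangle\ge\tau-2\Delta\}$. Since $\|w-\tilde w\|\le\Delta/2$,
$$\{v:g_v\ge\tau-\Delta\}\subseteq S_0\subseteq\{v:g_v\ge\tau-3\Delta\}.\tag{7}$$
The slack in (7) absorbs finite-precision arithmetic.

Call $w$ *valid* if its seed is fine and $|S_0|\le M/\beta^2$. For valid $w$, set $S=S_0$ and $F=\{v:g_v\ge\tau\}$. Otherwise set $S=F=\emptyset$. Requirement 1 follows from (6) and (7).

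**The swap.** Given $u$, draw a standard Gaussian $z$ conditioned on $z\ge\tau$, and put
$$w'=w+(z-g_u)c_u.$$
The swap succeeds, and returns $(F(w'),u)$, if
$$\|w\|_\infty\le L,\qquad|g_u|\le b,\qquad z\le\tau+b,\qquad\#\{v:g_v\ge\tau-4\Delta\}\le M/\beta^2-1.$$
By Gaussian tail bounds, (6) and Markov's inequality, these conditions fail with probabilities at most $\beta/20$, $\beta/10$, $\beta/20$ and $2\beta^2$. So for every fixed $u$, the failure probability is at most $\beta$.

Suppose the swap succeeds. Then $|z-g_u|\le\tau+2b$, so
$$|\langle w',c_v\rangle-g_v|\le\Delta\quad(v\ne u),\qquad\|w'-w\|_\infty\le1.$$
Both seeds are therefore fine. By (7), both $S_0(w)$ and $S_0(w')$ lie in $\{u\}\cup\{v:g_v\ge\tau-4\Delta\}$, so both states are valid. It follows that $u\in F(w')$ and
$$F(w')\setminus\{u\}\subseteq\{v:g_v\ge\tau-\Delta\}\subseteq S(w).$$

Given $u$, the vector $w'$ has the law of $w$ conditioned on $g_u\ge\tau$. That event has probability $M/N$ and contains the event $u\in F(w)$. Hence
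$$\mathbb E[f(F^*,\omega^*);\text{success}]\le\mathbb E[f(F(w'),u);\,u\in F(w')]=\frac1N\sum_u\frac NM\,\mathbb E[f(F,u);\,u\in F],$$
which is (2).

**The coarse set.** Keep only $p'$ digits of each $\Phi(w_l)$, and let $\bar w$ be the conditional mean of $w$ given these digits. The coordinates of $w-\bar w$ are independent and centered. Their variance is $2^{-\Omega(p')}$, because cells inside $[-\sqrt{p'},\sqrt{p'}]$ have length $O(2^{-p'}e^{p'/2})$ and the other cells have total mass $2^{-\Omega(p')}$.

By Chebyshev's inequality, some $p'=O_\beta(\log(N/M))$ gives $\Pr[|\langle w-\bar w,c_v\rangle|>\Delta/2]\le\beta M/N$. Put $\tilde S=\{v:\langle\bar w,c_v\rangle\ge\tau\}$. If $v$ lies in exactly one of $\tilde S$ and $F$, then one of three events occurs:

- $|\langle w-\bar w,c_v\rangle|>\Delta/2$;
- $|g_v-\tau|\le\Delta$;
- $g_v\ge\tau$ and $w$ is not valid.

Each has probability at most $\beta M/N$. For the second, use (6). For the third, use the failure bound for the swap with $u=v$. Finally, $S\setminus F\subseteq\{v:\tau-3\Delta\le g_v<\tau\}$ has load $\beta M$ by (6). ∎

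### A.2 Proof of Lemma 3.3

Identify $[N]$ with $\{0,1\}^\ell$ and put $Q=\lceil2\ell/\beta\rceil$. For words in $[Q]^\ell$, let $\mathrm{ag}$ count the positions where they agree. A uniform word $c$ satisfies $\mathbb E\,2^{\mathrm{ag}(c,c')}=(1+1/Q)^\ell\le1+\beta$ for every $c'$. By conditional expectations, we can choose $c_1,\dots,c_M$ in turn so that
$$\sum_{j<i}2^{\mathrm{ag}(c_i,c_j)}\le(1+\beta)(i-1).$$

The state, which is also the seed, is a uniform bit array $V$ indexed by $[\ell]\times[Q]$, together with a uniform $i\in[M]$. Put $u_j(V)=(V_{l,c_j(l)})_{l\le\ell}$ and $F(V)=\{(j,u_j(V)):j\le M\}$.

Let $S$ contain $F$ and all slots $(j,u_j(V'))$ with $j<i$, where $V'$ ranges over arrays that agree with $V$ outside the cells $(l,c_i(l))$. Each $j<i$ contributes $2^{\mathrm{ag}(c_i,c_j)}$ slots, so $|S|\le(1+\beta)M$. Given $i$, each slot lies over a fixed translate of some $u_j(V)$, which is uniform. This proves requirement 1.

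The swap writes $u$ into the cells $(l,c_i(l))$ to get $V'$, and returns $(F(V'),(i,u))$. It never fails. The pair $(V',i)$ is uniform, so (2) holds with equality. ∎

### A.3 Proof of Lemma 3.4

For a fixed set $F$, let $f(F,\omega)=I(X;Y_\omega\mid Y_{F_{<\omega}},Z,Y_Z)$. By the chain rule and $F\subseteq S$,
$$\mathbb E\sum_{\omega\in F}f(F,\omega)\le I(S\mid Z).$$
For fixed $S$ and $u$, let $J(S,u)$ be the information in a fresh use of channel $u$, given $Y_S$, $Z$ and $Y_Z$. Then $\mathbb EJ=h(Z+S)$ and $J(S,u)\le I(X;Y_u)$.

On success we have $F^*_{<\omega^*}\subseteq S$, so $f(F^*,\omega^*)\ge J(S,u)$. By Cauchy–Schwarz, $\mathbb E[J;\text{failure}]\le\sqrt\beta B$. Now (2) gives (3).

Put $e=\sqrt\beta MB$. By (1) and (3), both $P=S$ and $P=\mathsf U^M$ satisfy, for every $Z'$,
$$Mh(Z'+P)-e\le I(P\mid Z')\le Mh(Z')+e.$$
Let $(P,P')$ be these two experiments in either order. Then
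$$I(P'\mid Z'+P)\le Mh(Z'+P)+e\le I(P\mid Z')+2e.$$
Define $\varphi(i,j)=I(P^i+P'^j\mid Z)$ and take $Z'=Z+P^{i-1}+P'^j$. The last inequality becomes
$$\varphi(i,j)\ge\tfrac12\varphi(i-1,j)+\tfrac12\varphi(i,j+1)-e.$$
Expand the second term repeatedly and use $\varphi\ge0$. This gives
$$\varphi(i,j)\ge\sum_{l\ge0}2^{-l-1}\varphi(i-1,j+l)-2e.$$
By induction, $\varphi(t,0)\ge\mathbb E\varphi(0,K)-2te$, where $K$ is a sum of $t$ independent geometric variables with mean $1$ and variance $2$.

The function $\varphi(0,\cdot)$ is nondecreasing, with increments at most $2MB$. Also $\mathbb E(t-K)_+=\frac12\mathbb E|K-t|\le\frac12\sqrt{2t}$. Hence
$$\varphi(t,0)\ge\varphi(0,t)-\sqrt{2t}\,MB-2te.$$
Using both orders of $(P,P')$ gives (4). ∎

### A.4 Proof of Lemma 3.5

Write $\mu_4(v)=\frac1n\sum_i(HDv)_i^4$. Then $\mu_4^{1/4}$ is a norm, $\mu_4(v)\ge\|v\|^4$, and $\mathbb E_D\,\mu_4(v)\le3\|v\|^4$.

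**One vector.** Fix $D$ and $v$. Let $\varsigma_i$ be the average of $(HDv)_j^2$ over the neighbors $j$ of $i$. The eigenvalue bound gives $\mathbb E_i(\varsigma_i-\|v\|^2)^2\le\gamma_q^2\mu_4(v)$. Average over the signs in (5), using $|\cos z-e^{-z^2/2}|\le z^4$. We get
$$\big|\mathbb E_ae^{\mathrm i\langle a,v\rangle}-e^{-\|v\|^2/2}\big|\le\frac{\mu_4(v)}q+\frac{\gamma_q}2\sqrt{\mu_4(v)},\qquad\mathbb E_a\langle a,v\rangle^4\le3\mu_4(v).\tag{8}$$

**One distribution.** For a law $\nu$ on $\mathbb R$, let $\iota(\nu)=I(V;V+\mathcal N(0,1))$ with $V\sim\nu$. We have $0\le\iota(\nu)\le\frac12\mathrm{Var}(\nu)$. The function $\iota$ is continuous in the metric $\mathcal W_2$, since the entropy of a Gaussian convolution is (Polyanskiy and Wu, 2016).

For a law $\pi$ on $\mathbb R^n$, let $\pi_a$ be the law of $\langle a,X\rangle$ with $X\sim\pi$. Let $g$ be a Gaussian row. We claim that for each $L$,
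$$\sup\big|\mathbb E_a\iota(\pi_a)-\mathbb E_g\iota(\pi_g)\big|\longrightarrow0\qquad(q\to\infty),\tag{9}$$
where the supremum is over all $n$, $D$ and $\pi$ with $\mathbb E_\pi\mu_4(X)\le L$.

Suppose not, and take a sequence with $q\to\infty$ along which the difference stays bounded away from zero. The random measures $\pi_a$ and $\pi_g$ have expected fourth moment at most $3L$. The sets $\{\nu:\int z^4d\nu\le c\}$ are $\mathcal W_2$-compact, so both sequences are tight. Pass to a subsequence along which both converge in law.

Let $\hat\nu$ denote the characteristic function of $\nu$. For fixed $\theta_1,\dots,\theta_j$ and independent $X_l\sim\pi$,
$$\mathbb E_a\prod_l\hat\pi_a(\theta_l)=\mathbb E\,e^{\mathrm i\langle a,v\rangle},\qquad v=\sum_l\theta_lX_l,\qquad\mathbb E\mu_4(v)\le L\Big(\sum_l|\theta_l|\Big)^4.$$
By (8), the two limit laws give the same expectation to every function $\nu\mapsto\prod_l\hat\nu(\theta_l)$. These functions span an algebra of bounded continuous functions that is closed under conjugation and separates points. Such an algebra determines probability laws on a Polish space (Ethier and Kurtz, 1986, Theorem 3.4.5). So the two limits coincide.

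Finally, $\iota$ is continuous, and $\mathbb E\iota^2\le3L/4$ along both sequences. The two expectations in (9) therefore have the same limit, a contradiction.

**The posterior.** Let $\pi$ be the posterior given $D$, $Z$ and $Y_Z$. The signal is independent of $D$, so $\mathbb E[\mathbb E_\pi\mu_4]\le3r^4$. When $\mathbb E_\pi\mu_4\le L$, apply (9) to the law of $\sqrt\lambda X$. The complementary event has probability at most $3r^4/L$, and on it both informations lie in $[0,r^2/2]$. Choose $L$ large, and then $q$ large. ∎

### A.5 Proof of Theorem 1.2

Take $\beta$ small and $t=\lceil\beta^{-4}\rceil$. If $m<t/\beta$, use independent samples. Otherwise put $M=\lfloor m/t\rfloor$, so that $(1-\beta)m\le tM\le m$. Draw $t$ independent copies $\tilde S_p$ from Lemma 3.2 and keep the first $m$ slots.

Each $\tilde S_p$ is coupled with a set $S_p$. Adding or removing a slot over $u$ changes the information by at most $I(X;Y_u)$. Hence $|I(\tilde S^t)-I(S^t)|\le4\beta mB$. By (4) and (1), $|I(S^t)-I(\mathsf U^m)|=O(\sqrt\beta mB)$.

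It remains to account for the discarded slots. Requirement 1 gives
$$\mathrm{Var}|S_p|\le2M^2/\beta^2.\tag{10}$$
The expected number of discarded slots is thus at most $\beta m+\sqrt{2t}\,M/\beta+4\beta m\le7\beta m$. The experiment $\tilde S^t$ has load $2m$. By Cauchy–Schwarz, the discarded slots carry information at most $\sqrt{7\beta m}\sqrt{2m}\,B$. Taking $\beta$ to be a small multiple of $\min\{\varepsilon^2,1\}$ proves the first claim.

For the second claim, scale so that $\sigma=1$ and use the dictionary (5), conditionally on $D$. Here
$$I(X;Y_u)\le\tfrac12\log\big(1+\mathbb E\langle a_u,x^*\rangle^2\big)\le\tfrac12\big(\mathbb E\langle a_u,x^*\rangle^2\big)^{1/2},$$
so $B\le r/2$. Apply the first claim with accuracy $\varepsilon/r$. Then replace the $m$ independent dictionary rows by Gaussian rows one at a time, using Lemma 3.5 with $\kappa=\varepsilon/2$. Since $N=O(n)$, the seed has $O(\log n)$ bits. ∎

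### A.6 Proof of Theorem 1.1

Scale so that $\sigma=1$. Put $\lambda=\varepsilon/(18r^4)$. We will take $\kappa$ and $\beta$ sufficiently small in terms of $\varepsilon$ and $r$. Use the dictionary (5), with $q$ from Lemma 3.5. As above, $B\le r/2$.

**The matrix.** Assume $m\ge\beta^{-4}$, and let $M$ be the largest power of two not exceeding $\beta^4m$. Put $t=\lceil m/M\rceil$ and $t'=\lceil\varepsilon t/2\rceil$. Then
$$\beta^{-4}\le t\le3\beta^{-4},\qquad t'\le t,\qquad m\le tM\le(1+\beta^4)m.$$
Take $t+t'$ independent runs of whichever design from Lemmas 3.2 and 3.3 has the shorter seed. Let $A$ consist of the resulting rows, truncated to at most $(1+\varepsilon)m$. The seed length is as claimed.

For small $\beta$, the experiment $S^{t+t'}$ has load $(1+3\varepsilon/4)m$. This gives the bound on $\mathbb EA^\top A$. By (10) and Chebyshev's inequality, truncation occurs with probability $O(\beta^2/\varepsilon^2)$.

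Let $\mathrm{mmse}(Z)$ be the mean squared error of the posterior mean under experiment $Z$. For every fixed matrix this error is at most $r^2$. Hence
$$\mathrm{mmse}(A)\le\mathrm{mmse}(S^{t+t'})+O(r^2\beta^2/\varepsilon^2).\tag{11}$$

**Weak measurements.** Let $V$ be a bounded scalar and $V_s=\sqrt sV+\mathcal N(0,1)$. We use two identities (see Guo et al., 2011):
$$\frac d{ds}I(V;V_s)=\tfrac12\mathbb E\,\mathrm{Var}(V\mid V_s),\qquad\frac d{ds}\mathbb E\,\mathrm{Var}(V\mid V_s)=-\mathbb E\big[\mathrm{Var}(V\mid V_s)^2\big].$$
The second derivative here is at least $-\mathbb EV^4$, so
$$\tfrac\lambda2\mathrm{Var}V-\tfrac{\lambda^2}4\mathbb EV^4\le I(V;V_\lambda)\le\tfrac\lambda2\mathrm{Var}V.$$
Apply this to $V=\langle a,x^*\rangle$ under the posterior, and average. By (8), $\mathbb E\langle a,x^*\rangle^4\le9r^4$. Thus, for every $Z$,
$$I(\mathsf U_\lambda\mid Z)\ge\tfrac\lambda2\big(\mathrm{mmse}(Z)-\tfrac\varepsilon4\big),\qquad I(\mathsf G_\lambda\mid Z)\le\tfrac\lambda2\mathrm{mmse}(Z).\tag{12}$$

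**The comparison.** Let $S_\lambda$ be $S$ with its rows multiplied by $\sqrt\lambda$. We bound $W=I(S_\lambda^{t'}\mid S^t)$ from both sides.

For the lower bound, apply (3) to each of the $t'$ weak runs, and then apply (12). Weak observations can be simulated from full-strength ones. So each error that appears is at least $\mathrm{mmse}(S^{t+t'})$, and
$$W\ge t'M\Big[\tfrac\lambda2\big(\mathrm{mmse}(S^{t+t'})-\tfrac\varepsilon4\big)-\sqrt\beta\,r\Big].$$

For the upper bound, write $W=I(S^t+S_\lambda^{t'})-I(S^t)$. Use (4), conditionally on $D$, to replace each group of runs by independent dictionary rows. Then use Lemma 3.5 to replace those rows by Gaussian rows one at a time. The total change is $O(m(r\sqrt\beta+\kappa))$. Since $tM\ge m$, the chain rule and (12) give
$$W\le I\big(\mathsf G_\lambda^{t'M}\mid\mathsf G_1^{tM}\big)+O\big(m(r\sqrt\beta+\kappa)\big)\le t'M\,\tfrac\lambda2\,\mathrm{mmse}(\mathsf G_1^m)+O\big(m(r\sqrt\beta+\kappa)\big).$$

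Combine the two bounds with (11), using $t'M\ge\varepsilon m/2$:
$$\mathrm{mmse}(A)\le\mathrm{mmse}(\mathsf G_1^m)+\frac\varepsilon4+O\Big(\frac{r\sqrt\beta+\kappa}{\varepsilon\lambda}+\frac{r^2\beta^2}{\varepsilon^2}\Big).$$
Choose $\kappa$ and $\beta$ so that the last term is at most $\varepsilon/4$. A posterior sample has exactly twice the mean squared error of the posterior mean, which completes the proof. ∎

### A.7 Proof of Theorems 3.6 and 1.3

**The dictionary.** We use the explicit metric uncertainty relation of Fawzi et al. (2013, Section 2.4), which builds on Indyk (2007). With error parameter $1/4$, it states the following.

*For $n$ a power of two, there are explicit unitaries $V_1,\dots,V_J$ on $\mathbb C^n$ and a partition of the coordinates into $n/d$ blocks of size $d$, with $J,d\le2^{O((\log\log n)^2)}$. For every unit vector $v$, the squared block norms of $V_jv$ form a distribution whose total variation distance from uniform is at most $1/4$ on average over $j$.*

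For each $j$, each block, and each $s$ from a 4-wise independent family in $\{\pm1\}^{2d}$, include the real linear functional
$$v\mapsto\sqrt{n/d}\ \big\langle s,\ (\mathrm{Re},\mathrm{Im})\,(V_jv)_{\text{block}}\big\rangle.$$
This is a dictionary with $n\le N\le n\,2^{O((\log\log n)^2)}$.

For a unit vector $v$, at least $2/3$ of the pairs $(j,\text{block})$ have squared block norm at least $d/(4n)$. By the Paley–Zygmund inequality, a signed sum is at least half the block norm in absolute value with probability at least $3/16$. Hence, for all $v$,
$$\Pr_u\big[|\langle a_u,v\rangle|\ge\|v\|/4\big]\ge1/8.\tag{13}$$

**The matrix.** Put
$$\beta=10^{-3},\qquad\Lambda=\beta^{-2},\qquad\theta=\log(3/\delta),\qquad t=\lceil1000\Lambda\theta\rceil,\qquad M=\lfloor m/(\Lambda t)\rfloor.$$
Let $k=\log|T|$. For large $C'$ we have $M\ge1$ and $tM\ge1000k$. Measure $t$ independent runs $S_1,\dots,S_t$ of the design in Lemma 3.2. There are at most $t\Lambda M\le m$ rows, and the load is $(1+\beta)tM\le m$. The seed length is as claimed.

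The decoder samples each state $w_p$ conditionally on its seed, and so obtains $F_p\subseteq S_p$. For the analysis, define $Y_\omega=\langle a_u,x^*\rangle+\sigma\zeta_\omega$ for every slot of every run, whether or not it is measured.

**The learner.** Put $\rho=\sqrt{(\eta^2+\sigma^2)/\beta}$. Say that $z\in T$ *misfits* a slot $\omega$ over $u$ if $|Y_\omega-\langle a_u,z\rangle|>\rho$. Given a history of slots, give each $z$ the weight $2^{-(\text{number of its misfits})}$. The prediction for row $u$ is a weighted median of the values $\langle a_u,z\rangle$. It is a *mistake* if it differs from $Y_\omega$ by more than $\rho$.

At a mistake, at least half of the weight misfits, so the total weight is multiplied by at most $3/4$. Run the learner along $F_1,\dots,F_t$. Fix $z^*\in T$ within distance $\eta$ of $x^*$. Let $L_p$ count the mistakes on $F_p$, and let $K_p$ count the misfits of $z^*$ on $F_p$. Comparing the final total weight with the weight of $z^*$ gives
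$$\sum_pL_p\le4k+3\sum_pK_p.\tag{14}$$
Both counts lie in $[0,\Lambda M]$. The $K_p$ are independent, and $\mathbb EK_p\le\beta M$ by Chebyshev's inequality and the load of $F_p$.

**The decoder.** For each $p$ and $u$, run the swap on $(w_p,u)$. On success, let $P_p(u)$ be the prediction for row $u$ from the history $F_1,\dots,F_{p-1},F^*_{<\omega^*}$. All of these slots were measured. On failure, put $P_p(u)=0$. Output a point $\hat z\in T$ minimizing the fraction of pairs $(p,u)$ with
$$|P_p(u)-\langle a_u,\hat z\rangle|>2\rho.$$

**Analysis.** Let $W_p$ be the fraction of $u$ with $|P_p(u)-\langle a_u,z^*\rangle|>2\rho$. For each such $u$, either the swap failed, or the prediction is a mistake at $\omega^*$, or $z^*$ misfits $\omega^*$.

Let $\mathbb E_p$ denote expectation given everything in the runs before $p$. Condition also on the noise of run $p$, which is independent of $w_p$. Apply (2), with $f(F,\omega)$ the sum of the mistake and misfit indicators. Averaging over the noise gives
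$$\mathbb E_pW_p\le2\beta+\mathbb E_pL_p/M.\tag{15}$$

Any adapted sequence $\xi_p\in[0,1]$ satisfies $\mathbb E_pe^{\xi_p}\le e^{2\mathbb E_p\xi_p}$ and $\mathbb E_pe^{-\xi_p}\le e^{-\mathbb E_p\xi_p/2}$. By Markov's inequality, each of
$$\sum\xi_p\le2\sum\mathbb E_p\xi_p+\theta,\qquad\sum\mathbb E_p\xi_p\le2\sum\xi_p+2\theta$$
fails with probability at most $e^{-\theta}=\delta/3$. Apply the first to $K_p/(\Lambda M)$ and to $W_p$, and the second to $L_p/(\Lambda M)$. Together with (14) and (15), they give, with probability at least $1-\delta$,
$$\sum K_p\le2\beta tM+\Lambda M\theta,\qquad\sum\mathbb E_pL_p\le8k+12\beta tM+8\Lambda M\theta,$$
$$\frac1t\sum W_p\le28\beta+\frac{16k}{tM}+\frac{17\Lambda\theta}t\le0.061<\frac1{16}.$$

On this event, $\hat z$ also disagrees with the predictions on less than $1/16$ of the pairs. So $|\langle a_u,\hat z-z^*\rangle|\le4\rho$ for more than $7/8$ of the rows. By (13), $\|\hat z-z^*\|\le16\rho$. Thus $\|\hat z-x^*\|\le\eta+16\rho$, which proves Theorem 3.6.

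**Posterior sampling.** Let $T$ be the set of centers of an optimal $(\eta,\delta)$-cover of $R$. For $x^*\sim R$, the decoder is within $\eta+16\rho$ of $x^*$ with probability at least $1-2\delta$.

We finish as in Jalal et al. (2021b, Theorem 3.4). Given the seed and $y$, the posterior sample $\hat x$ has the same law as $x^*$, and each is independent of $\hat z$. So $\hat x$ is also within $\eta+16\rho$ of $\hat z$ with probability at least $1-2\delta$. The triangle inequality proves Theorem 1.3. ∎

## B Lower Bound Proofs

### B.1 Proof of Theorem 4.1

Put $g=\lfloor(n-1)/m\rfloor$, so that $g\ge n/(2m)$. Split the $2^b\le kg$ seeds into $k$ groups of size at most $g$. The matrices in group $l$ have fewer than $n$ rows in total, so they share a unit kernel vector $v_l$.

Let $s_1,\dots,s_k$ be independent uniform bits, and put
$$x^*=3E\sum_{l=1}^ks_lv_l.$$
Suppose the seed lies in group $l$, and condition on all bits other than $s_l$. The two remaining signals are equally likely, have identical measurements, and are at distance $3E$. No output is within distance $E$ of both. The decoder therefore fails with probability at least $1/2$. ∎
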